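# Degree bounds for polynomial-based encrypted optimization beyond ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schlor, Iannelli, Kim, Shim and Allgöwer minimize a convex quadratic cost over an ellipsoid by a polynomial iteration that never leaves the feasible set. We study how far such solvers extend to other constraints. Let an encrypted linear cost be bounded by one on a public set in $\mathbb R^n$. For the $\ell_p$ ball with $2<p\le\infty$ and small error $\varepsilon$, the least degree of an always feasible polynomial solver has exact order $n^{1-1/p}/\varepsilon$, compared with $1/\varepsilon$ for the Euclidean ball. The lower bound applies even to the optimal value, and a circuit of polynomial size attains it. For $1<p\le\infty$, every accuracy is attainable with a degree independent of $n$ if and only if $p/(p-1)$ is an even integer. For sets described by an even convex polynomial of bounded degree, the same holds if and only if the sets lie within a bounded factor of ellipsoids. Finally, we find the sharp asymptotic error for computing $n$ minima of pairs of numbers.

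## I. Introduction

Arithmetic homomorphic encryption lets a server add and multiply numbers that it cannot read. An optimization algorithm built from these operations returns a polynomial in the problem data. With multiplicative depth $D$, this polynomial has degree at most $2^D$. A lower bound on the degree therefore limits all such algorithms at once.

Schlor et al. [1] treat an ellipsoidal constraint $g(x)\le1$ by adding penalties proportional to $g^k$ to the cost and taking gradient steps. Their iterates are feasible, and the dimension does not appear explicitly in their error estimate. They name larger problem classes as a direction for further research. Indeed, the iteration can be written down for any convex polynomial $g$, such as $g(x)=\sum_i x_i^4$.

In this paper, we show that this small change of the constraint forces degree of order $n^{3/4}/\varepsilon$, whatever algorithm is used. We determine the dependence on the dimension for all $\ell_p$ balls with $p>1$. We also characterize the even convex polynomial constraints of bounded degree for which this dependence can be avoided.

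### A. Related work

Encrypted gradient methods for unconstrained quadratic programs are studied in [2]. Findeisen et al. [3] use the iteration of [1] to project onto an ellipsoid and bound its error after finitely many steps. Suh et al. [4] use a polynomial surrogate of the constraints in encrypted predictive control. For the minimum of two numbers [5], [6], the required degree is of order $1/\varepsilon$ by Bernstein's theorem [7]. This scalar bound says nothing about the dimension.

Our results have qualitative ancestors in Banach space theory. By work of Kurzweil [8], the norm of the infinite-dimensional space $\ell_r$ is not a uniform limit of polynomials on the unit ball unless $r$ is an even integer. See also [9]. Proposition 1 gives a finite-dimensional rate, which is sharp jointly in dimension and degree for $1\le r<2$. We are not aware of an earlier result of this kind. Approximation of norms by roots of homogeneous polynomials [10], [11] is a different problem, since roots are unavailable here and our polynomials need not be homogeneous.

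Meshkov [12] proved that a space is isomorphic to a Hilbert space if both it and its dual have $C^2$ bump functions. The lower bound in Theorem 2 is a quantitative counterpart and follows the known route through Kwapień's theorem [13], [14].

Distributions with matching moments are a standard tool in the statistical estimation of norms [15], [16], where even exponents and Bernstein's constant also appear. Removing the mass that such a construction places outside the domain is a familiar difficulty in work on approximate degree [17]. We handle it by combining Lindeberg's replacement argument with a cutoff, which loses no logarithmic factor. Our solvers use the classical embedding of $\ell_r$ into $L_1$ by stable variables and the sampling method of [18].

### B. Contribution

For normalized linear costs on $\ell_p$ balls, we prove that

- for $2<p\le\infty$, the best error at degree $d$ has order $\min(1,n^{1-1/p}/d)$, which fixes the multiplicative depth for small errors up to an additive constant, and
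- for $1<p\le\infty$, dimension-free solvers exist at every accuracy exactly for $p=2,\frac43,\frac65,\dots$.

For a set described by an even convex polynomial of degree $s$, at Banach–Mazur distance $\rho$ from an ellipsoid, we show that

- error $\varepsilon<1/4$ requires degree at least $\rho^2/(21s^4\varepsilon)$, and
- a penalty gradient method solves normalized convex quadratic problems in a number of steps that depends only on $s$, $\rho$ and $\varepsilon$.

Finally, we extend the example of [1] to $n$ pairs of numbers and determine its sharp constant as $d/n\to\infty$.

### C. Notation

The unit ball of $\|\cdot\|_p$ in $\mathbb R^n$ is $B_p^n$, and $r$ is the conjugate exponent, $1/p+1/r=1$. Degree means total degree unless stated otherwise. The symbol $\asymp$ denotes equality up to positive factors that depend only on $p$.

By $e_d(\alpha)$ we denote the least uniform error in approximating $|t|^\alpha$ on $[-1,1]$ by a polynomial of degree at most $d$. Bernstein [7] proved that $d^\alpha e_d(\alpha)$ has a finite positive limit for $0<\alpha\le1$. For $\alpha=1$, this limit $\beta\approx0.2802$ equals the uniform distance on $\mathbb R$ from $|t|$ to the entire functions of exponential type at most one.

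## II. Problem setup and main idea

### A. Problem setup

We consider the problem

$$\min_{x\in\mathcal C} f(x),\qquad f(x)=\tfrac12x^\top Qx+q^\top x. \tag{1}$$

The set $\mathcal C\subset\mathbb R^n$ is public and is the unit ball of a norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$. The data $Q=Q^\top$ and $q$ are *admissible* if $0\le x^\top Qx\le1$ and $|q^\top x|\le1$ on $\mathcal C$. This normalization does not depend on the coordinates.

Except in Proposition 3, we take $Q=0$. Our lower bounds then also apply to algorithms that accept an encrypted $Q$ or encrypted constraint parameters, since these inputs can be fixed.

A *solver* is a polynomial map $P:\mathbb R^n\to\mathbb R^n$ with $P(q)\in\mathcal C$ whenever $\|q\|_*\le1$. Since the optimal value is $-\|q\|_*$, its worst-case *gap* is

$$G=\max_{\|q\|_*\le1}\big(q^\top P(q)+\|q\|_*\big).$$

Let $G_d(\mathcal C)$ be the infimum of the gap over solvers of degree at most $d\ge1$. Every such solver yields a scalar polynomial of degree at most $d+1$,

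$$V(q)=\tfrac G2-q^\top P(q),\qquad \big|V(q)-\|q\|_*\big|\le\tfrac G2\quad\text{for }\|q\|_*\le1. \tag{2}$$

### B. Main idea

We construct two distributions on the line, concentrated at scale $1/d$, that no polynomial of degree $d$ can distinguish in expectation. Unless $r$ is an even integer, their $r$-th absolute moments differ. Vectors with $n$ independent entries from the two distributions then have $\ell_r$ norms that differ by order $n^{1/r}/d$. By (2), this should be a lower bound on the gap.

The obstacle is that these vectors occasionally leave $B_r^n$, and $V$ may be exponentially large there. We therefore multiply $V$ by a cutoff and exchange the distributions one coordinate at a time. During each exchange, we omit the current coordinate from the cutoff. This restores a polynomial in that coordinate, and the total error from the omissions is of higher order.

## III. Lower bound for the optimal value

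In this section, we introduce the test distributions and derive a lower bound that does not use feasibility.

### A. Design of the test distributions

Let $\mathcal W$ be the space of real Schwartz functions on $\mathbb R$ with $\int w(t)e^{i\omega t}dt=0$ for all $|\omega|\le1$. For $r\ge1$, define

$$A_r=\sup\Big\{\int|t|^rw(t)\,dt \;\Big|\; w\in\mathcal W,\ \int|w|=2\Big\}\in[0,\infty].$$

**Lemma 1.** If $r$ is not an even integer, then $A_r>0$. Moreover, $A_1\ge2\beta$.

*Proof.* We may assume $A_r<\infty$. By the Hahn–Banach theorem, there is $u\in L^\infty(\mathbb R)$ with $\|u\|_\infty\le A_r/2$ such that $|t|^r-u(t)$ annihilates $\mathcal W$. The Fourier transform of this tempered distribution is thus supported in $[-1,1]$. By the Paley–Wiener–Schwartz theorem, $|t|^r-u(t)$ agrees almost everywhere with an entire function $F$ of exponential type at most one. Hence, $\big||t|^r-F(t)\big|\le A_r/2$ on $\mathbb R$.

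If $A_r=0$, then $|t|^r$ is analytic, so $r$ is an even integer. For $r=1$, Bernstein's characterization gives $\beta\le A_1/2$. ∎

Fix $w\in\mathcal W$ with $\int|w|=2$ and a number $\theta\in(0,1)$. Since $\int w=0$, the positive and negative parts $w_+$ and $w_-$ are probability densities. Let $\mu_\pm$ be the distribution of $\theta\sin(t/d)$ when $t$ has density $w_\pm$.

If $v$ is a polynomial of degree at most $d$, then $v(\theta\sin(t/d))$ is a linear combination of the functions $e^{ijt/d}$ with $|j|\le d$. Therefore,

$$\int v\,d\mu_+=\int v\,d\mu_-. \tag{3}$$

We write $\mathbb E_\pm$ for the expectation over $q\in\mathbb R^n$ with independent entries of distribution $\mu_\pm$.

### B. Analysis of the test distributions

The following comparison is the central step. It uses no information about $V$ outside the ball.

**Lemma 2.** Let $1\le\tau<\infty$ and $h=n^{1/\tau}/d$. Let $\phi$ be continuous with $|\phi(q)|\le\|q\|_\tau$ on $\mathbb R^n$. If a polynomial $V$ has degree at most $d$ in each variable and $|V-\phi|\le\varepsilon\le1$ on $B_\tau^n$, then

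$$|\mathbb E_+\phi-\mathbb E_-\phi|\le2\varepsilon+Kh^{2\tau},\qquad K=\frac{10}{(1-\theta^\tau)^2}\int|t|^{2\tau}|w(t)|\,dt.$$

*Proof.* Set

$$\lambda=1-\theta^\tau,\quad \chi(z)=\max(0,1-z^2/\lambda^2),\quad S=\|q\|_\tau^\tau,\quad S_i=S-|q_i|^\tau.$$

Let $\mathbb E_i$ be the expectation over independent entries, the first $i$ drawn from $\mu_+$ and the others from $\mu_-$. Thus, $\mathbb E_0=\mathbb E_-$ and $\mathbb E_n=\mathbb E_+$. With $\kappa=d^{-2\tau}\int|t|^{2\tau}|w|$, we have $\mathbb E_i|q_j|^{2\tau}\le\kappa$ for all $i,j$. The Cauchy–Schwarz inequality gives

$$\mathbb E_i\big[S|q_j|^\tau\big]\le n\kappa,\qquad \mathbb E_iS^2\le n^2\kappa. \tag{4}$$

First, we compare $\chi(S)V$ with $\phi$. The cutoff vanishes outside $B_\tau^n$, so

$$|\chi(S)V-\phi|\le\varepsilon+(1-\chi(S))S^{1/\tau}\le\varepsilon+S^2/\lambda^2. \tag{5}$$

The last step uses $1-\chi(S)\le S^2/\lambda^2$ if $S\le1$, and $S^{1/\tau}\le S^2$ if $S>1$.

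Next, we exchange the $i$-th coordinate. When the other coordinates are fixed, $\chi(S_i)V$ is a polynomial of degree at most $d$ in $q_i$. Hence, (3) yields

$$(\mathbb E_i-\mathbb E_{i-1})[\chi(S_i)V]=0.$$

The difference $(\chi(S)-\chi(S_i))V$ vanishes if $S_i\ge\lambda$. Otherwise, $|q_i|\le\theta$ implies $S\le\lambda+\theta^\tau=1$, and so $|V|\le2$. In both cases,

$$\big|(\chi(S)-\chi(S_i))V\big|\le\frac{2(S^2-S_i^2)}{\lambda^2}\le\frac{4S|q_i|^\tau}{\lambda^2}.$$

By (4), it follows that $|(\mathbb E_i-\mathbb E_{i-1})[\chi(S)V]|\le8n\kappa/\lambda^2$. We sum over $i$ and apply (5) under $\mathbb E_0$ and $\mathbb E_n$ to obtain

$$|\mathbb E_+\phi-\mathbb E_-\phi|\le2\varepsilon+10n^2\kappa/\lambda^2=2\varepsilon+Kh^{2\tau}.\qquad∎$$

This leads to our lower bound. Its main case is $\tau=r$.

**Proposition 1.** Let $1\le r\le\tau<\infty$, where $r$ is not an even integer. There is $c=c(r,\tau)>0$ such that, for all $n,d\ge1$, every polynomial $V$ of degree at most $d$ *in each variable* satisfies

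$$\max_{q\in B_\tau^n}\Big|V(q)-n^{1/\tau-1/r}\|q\|_r\Big|\ge c\min\Big(1,\frac{n^{1/\tau}}d\Big).$$

*Proof.* Denote the left-hand side by $\varepsilon$. We may assume $\varepsilon\le1$. Take $\theta=1/2$ and, by Lemma 1, choose $w$ with $\int|t|^rw>0$. The function $\phi(q)=n^{1/\tau-1/r}\|q\|_r$ is at most $\|q\|_\tau$ by Hölder's inequality. It can be written as

$$\phi=hY^{1/r},\qquad Y=\frac1n\sum_{i=1}^n|dq_i|^r.$$

The means $\mathbb E_\pm Y$ do not depend on $n$. As $d\to\infty$, dominated convergence shows that they tend to $\theta^r\int|t|^rw_\pm$, and the limit for $w_+$ is the larger one. Further, $|y^{1/r}-z^{1/r}|\le|y-z|^{1/r}$ and Jensen's inequality give

$$\big|\mathbb E_\pm Y^{1/r}-(\mathbb E_\pm Y)^{1/r}\big|\le(\operatorname{Var}_\pm Y)^{1/(2r)}\le\Big(\frac1n\int|t|^{2r}|w|\Big)^{1/(2r)}.$$

Thus, there are $\gamma>0$ and $n_0,d_0\ge1$ such that $\mathbb E_+\phi-\mathbb E_-\phi\ge\gamma h$ for $n\ge n_0$ and $d\ge d_0$. For $r=1$, the variance estimate is unnecessary and we can take $n_0=1$.

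Let $n\ge n_0$, and choose $0<h_0\le1/d_0$ with $Kh_0^{2\tau-1}\le\gamma/2$. If $h\le h_0$, then $d\ge d_0$, and Lemma 2 gives $\varepsilon\ge\gamma h/4$. If $h>h_0$, we apply this result with the larger degree bound $\lceil n^{1/\tau}/h_0\rceil$ and obtain $\varepsilon\ge\gamma h_0/8$. In particular, the case $r=1$ is complete.

For $n<n_0$, we restrict $V$ to a coordinate axis. There it approximates $|t|$ times a factor of at least $1/n_0$. The case $n=r=\tau=1$ gives $\varepsilon\ge c(1,1)/(n_0d)$, which suffices since $n$ is bounded. ∎

## IV. Optimal solvers for $\ell_p$ balls

To match the lower bound with exactly feasible outputs, we need a one-sided scalar approximation.

**Lemma 3.** For $0<\alpha<1$ and every integer $k\ge1$, there is a polynomial $R$ of degree at most $2k-1$ such that, for $z\in(0,1]$,

$$0\le R(z)\le z^{\alpha-1},\qquad z^\alpha-zR(z)\le(2k+1)^{-2\alpha}.$$

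*Proof.* See Appendix A. ∎

For $\alpha=1/2$, the polynomial $\sigma(t)=tR(t^2)$ has degree at most $4k-1$ and satisfies

$$|\sigma(t)|\le1,\qquad 0\le|t|-t\sigma(t)\le\frac1{2k+1}\qquad\text{on }[-1,1]. \tag{6}$$

We can now prove the main result.

**Theorem 1.** Let $1<p\le\infty$ and $1/p+1/r=1$.

1. If $2<p\le\infty$, then for all $n,d\ge1$,
$$G_d(B_p^n)\asymp\min\Big(1,\frac{n^{1-1/p}}d\Big).$$
2. If $r$ is an even integer, then $\sup_nG_d(B_p^n)\asymp d^{-2/r}$.
3. For all remaining $p$, the lower bound of Part 1 holds as well. For each $\varepsilon>0$, there is a solver with gap at most $\varepsilon$ and degree at most $C(p,\varepsilon)n^{1-1/p}$.

*Proof.* The lower bounds in Parts 1 and 3 follow from (2) and Proposition 1 with $\tau=r$. The solver $P=0$ has gap one, so for the upper bounds we may assume that $d$ exceeds a constant depending on $p$.

*Part 1.* We first find a random vector $\xi\in\mathbb R^n$ with

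$$\mathbb E|\xi^\top y|=\|y\|_r\ \text{ for all }y,\qquad M:=\mathbb E\|\xi\|_p\le C_pn^{1/r}. \tag{7}$$

For $p=\infty$, take $n$ times a uniformly chosen coordinate vector. For $2<p<\infty$, take independent symmetric $r$-stable entries with $\mathbb E|\xi_1|=1$. Then $\xi^\top y$ has the distribution of $\|y\|_r\xi_1$, and $\Pr(|\xi_1|>t)\le Ct^{-r}$. We split the entries at $L=n^{1/r}$ and use $1<r<p$ to get

$$M\le\big(n\mathbb E[|\xi_1|^p1_{|\xi_1|\le L}]\big)^{1/p}+n\mathbb E[|\xi_1|1_{|\xi_1|>L}]\le C'(nL^{p-r})^{1/p}+C'nL^{1-r}=2C'L.$$

This proves (7). Now define

$$P(q)=-\mathbb E\Big[\xi\,\sigma\Big(\frac{\xi^\top q}{\|\xi\|_p}\Big)\Big], \tag{8}$$

which is a polynomial map of degree at most $4k-1$. For $q\in B_r^n$, the argument $t=\xi^\top q/\|\xi\|_p$ lies in $[-1,1]$. By (6) and (7), we have $|y^\top P(q)|\le\|y\|_r$ for every $y$, so $P(q)\in B_p^n$. Moreover,

$$q^\top P(q)+\|q\|_r=\mathbb E\big[\|\xi\|_p(|t|-t\sigma(t))\big]\le\frac M{2k+1}.$$

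The choice $k=\lfloor(d+1)/4\rfloor$ proves Part 1.

*Part 2.* Let $\varphi(t)=\operatorname{sign}(t)|t|^{r-1}$ act entrywise, let $S=\|q\|_r^r$, and take $R$ from Lemma 3 with $\alpha=1/r$. We have $\|\varphi(q)\|_p=S^{1-1/r}$ and $q^\top\varphi(q)=S$. Hence, for any $r>1$, the point

$$x(q)=-R(S)\varphi(q) \tag{9}$$

is feasible and has gap at most $(2k+1)^{-2/r}$. For even $r$, it is a polynomial of degree at most $2kr-1$. This gives the upper bound.

Conversely, let $P$ have degree at most $d$ and gap $G$. Let the entries of $q$ independently equal $n^{-1/r}$ with probability $t^2$ and zero otherwise. Then $q\in B_r^n$, and $S$ has mean $t^2$ and variance at most $1/(4n)$. With $V$ from (2), the expectation $\mathbb EV(q)$ is a polynomial in $t$ of degree at most $2d+2$. On $[-1,1]$, it differs from $|t|^{2/r}$ by at most $G/2+(4n)^{-1/(2r)}$. Letting $n\to\infty$, we find

$$\sup_nG_d(B_p^n)\ge2e_{2d+2}(2/r)\asymp d^{-2/r}.$$

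*Part 3.* Fix $R$ such that (9) has gap at most $\varepsilon/3$. The derivative of $\varphi$ of order $j=\lceil r\rceil-2$ is Hölder continuous with exponent $r-1-j\in(0,1]$. By Jackson's theorem, there is a polynomial $u$ of degree at most $N$ with $|u-\varphi|\le CN^{1-r}$ on $[-1,1]$. For $y=(u(q_i))_i$ and $q\in B_r^n$, we get

$$\|y-\varphi(q)\|_p\le\eta:=C(n^{1/r}/N)^{r-1},\qquad|q^\top y-S|\le\eta.$$

If $\eta\le1$, then $\tilde x=-R(q^\top y)y$ satisfies $\|\tilde x-x(q)\|_p\le C_R\eta$, where $C_R$ depends only on $R$. We can make this at most $\varepsilon/3$ with $N\le C'(p,\varepsilon)n^{1/r}$. Then $\tilde x/(1+\varepsilon/3)$ is feasible, lies within $2\varepsilon/3$ of $x(q)$, and has degree at most $2k(N+1)$. ∎

**Remark 1.** The dependence on $n$ persists under a Euclidean normalization. For $p>2$, take $\mathcal C=n^{1/p-1/2}B_p^n\subseteq B_2^n$ and admit only costs with $\|q\|_2\le1$. The best gap then has order $\min(1,\sqrt n/d)$. The lower bound is Proposition 1 with $\tau=2$. For the upper bound, rescale (8) and replace $\|\xi\|_p$ by $\|\xi\|_2$. The estimate of $M$ remains valid because $r<2$.

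### A. Encrypted implementation

We consider circuits over the reals with additions, multiplications and public constants. Their depth counts multiplications of two encrypted values. Encryption noise is not modeled, and the bounds do not concern schemes that operate on bits or evaluate lookup tables.

**Proposition 2.** Let $2<p\le\infty$ and $0<\varepsilon<\varepsilon_0(p)$. The least depth of a solver for $B_p^n$ with gap at most $\varepsilon$ is

$$\Big(1-\frac1p\Big)\log_2n+\log_2\frac1\varepsilon+O_p(1).$$

A depth of this form is attained with a number of operations polynomial in $n$ and $1/\varepsilon$.

*Proof.* See Appendix B. ∎

The circuit consists of a public linear map, the entrywise evaluation of $\sigma$, and a second public linear map.

## V. General polynomial constraints

In this section, we return to constraints for which the penalty of [1] is available.

**Assumption 1.** The set $\mathcal C=\{x\mid g(x)\le1\}$ is bounded, and $g$ is an even convex polynomial of degree at most $s$ with $g(0)=0$.

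Let $\rho$ be the least number such that $\mathcal E\subseteq\mathcal C\subseteq\rho\mathcal E$ for some centered ellipsoid $\mathcal E$. The type 2 constant $T(X)$ of a normed space $X$ is the least $T$ with

$$\mathbb E\Big\|\sum_i\zeta_iy_i\Big\|^2\le T^2\sum_i\|y_i\|^2$$

for all finite families $y_i\in X$, where the $\zeta_i$ are independent uniform signs.

We use two published results. Kwapień's theorem [13], in the form given in [19, Ch. 3], states for $X=(\mathbb R^n,\|\cdot\|)$ that

$$\rho\le T(X)\,T(X^*). \tag{10}$$

Sarantopoulos [20] proved that a real polynomial $v$ of degree at most $j$, with $|v|\le1$ on the unit ball of any norm, satisfies on that ball

$$\|\nabla v(x)\|_*\le\min\Big(j^2,\frac j{\sqrt{1-\|x\|^2}}\Big). \tag{11}$$

First, we show that the penalty of [1], with a fixed exponent and a suitable weight, works whenever $\rho$ is bounded. We choose coordinates in which $\mathcal E=B_2^n$.

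**Proposition 3.** Let Assumption 1 hold, let $0<\varepsilon<1$, and set

$$k=\Big\lceil\frac3\varepsilon\ln\frac6\varepsilon\Big\rceil,\qquad L=(sk)^4,\qquad N=\Big\lceil\frac{3L\rho^2}{2\varepsilon}\Big\rceil.$$

For admissible $(Q,q)$, let $J=f+2g^k$, $x_0=0$ and $x_{j+1}=x_j-\nabla J(x_j)/L$. Then all iterates lie in $\mathcal C$, and $f(x_N)\le\min_{\mathcal C}f+\varepsilon$. The point $x_N$ is a polynomial in $(Q,q)$ of degree at most $(sk)^N$.

*Proof.* See Appendix C. ∎

For the converse, we use that a Lipschitz map pointing outward bounds the type 2 constant.

**Lemma 4.** Let $F$ be a $\Lambda$-Lipschitz map from the unit ball of $X$ to $X^*$. If $F(0)=0$ and $y^\top F(y)\ge\gamma>0$ for all unit vectors $y$, then $T(X)^2\le3\Lambda/\gamma$.

*Proof.* Define $H(y)=\|y\|F(y/\|y\|)$ and $H(0)=0$. For nonzero $y,z$,

$$\|H(y)-H(z)\|_*\le\Lambda\|y\|\Big\|\frac y{\|y\|}-\frac z{\|z\|}\Big\|+\Lambda\big|\|y\|-\|z\|\big|\le3\Lambda\|y-z\|,$$

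and this Lipschitz bound extends to zero by continuity. Let $Z=\sum_i\zeta_iy_i$. Since $Z-\zeta_iy_i$ is independent of $\zeta_i$,

$$\gamma\,\mathbb E\|Z\|^2\le\mathbb E[Z^\top H(Z)]=\sum_i\mathbb E\big[\zeta_iy_i^\top\big(H(Z)-H(Z-\zeta_iy_i)\big)\big]\le3\Lambda\sum_i\|y_i\|^2.\qquad∎$$

The constraint supplies such a map on $X$, and a solver supplies one on $X^*$.

**Theorem 2.** Under Assumption 1,

$$G_d(\mathcal C)\ge\min\Big(\frac14,\frac{\rho^2}{21s^4d}\Big). \tag{12}$$

For a family of such sets with a common $s$ and arbitrary dimensions, the following are equivalent.

1. There is a $d$ with $G_d(\mathcal C)<1/4$ throughout the family.
2. The numbers $\rho$ are bounded.
3. For every $\varepsilon>0$, there is a $d$ with $G_d(\mathcal C)\le\varepsilon$ throughout the family.

*Proof.* We have $|g-\frac12|\le\frac12$ on $\mathcal C$. Applying (11) to $g-\frac12$ and then to its directional derivatives shows that $\nabla g$ is $(s^4/2)$-Lipschitz from $\mathcal C$ to $X^*$. Evenness gives $\nabla g(0)=0$, and convexity gives $x^\top\nabla g(x)\ge g(x)-g(0)=1$ on $\partial\mathcal C$. By Lemma 4, $T(X)^2\le\frac32s^4$.

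Let $P$ be a solver of degree at most $d$ with gap at most $\varepsilon\in(0,1/4]$. Its odd part has the same properties, so we may assume $P(0)=0$. Apply (11), in the dual norm, to $q\mapsto y^\top P(q)$ for each $\|y\|_*\le1$. This shows that $P$ is $(2d/\sqrt3)$-Lipschitz from $\{\|q\|_*\le1/2\}$ to $X$.

Hence, $F(y)=-P(2\varepsilon y)$ is $(4\varepsilon d/\sqrt3)$-Lipschitz on the unit ball of $X^*$. For $\|y\|_*=1$, the gap bound gives $y^\top F(y)\ge1/2$. By Lemma 4, $T(X^*)^2\le8\sqrt3\,\varepsilon d$. Now (10) yields $\rho^2\le12\sqrt3\,s^4\varepsilon d\le21s^4\varepsilon d$, which proves (12).

Statement 1 implies Statement 2 by (12), and Statement 2 implies Statement 3 by Proposition 3. Statement 3 clearly implies Statement 1. ∎

**Remark 2.** No exponent of $\rho$ larger than two is valid in (12) for all $s$, even with a constant depending on $s$. For even $s\ge4$, the ball $B_s^n$ has $\rho=n^{1/2-1/s}$, and Theorem 1 gives $G_d(B_s^n)\le C_s\rho^{2+2/(s-2)}/d$.

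**Remark 3.** The lower bound extends to a bounded set $\mathcal C$ given by $\nu\ge2$ constraints $x^\top A_jx\le1$ with $A_j\succeq0$. For $k=\lceil\log_2\nu\rceil$ and $g=\sum_j(x^\top A_jx)^k$, we have $\{g\le1\}\subseteq\mathcal C\subseteq\sqrt2\,\{g\le1\}$. The bound on $T(X)^2$ therefore doubles, and (12) holds with $s=2k$ and with $42$ in place of $21$.

## VI. Example: $\min(a,b)$ for $n$ pairs

The example in [1] approximates the smaller of two numbers by a value that lies between them. We ask for $n$ such minima when the differences share one bound, $\|a-b\|_1\le2$. Consider polynomial maps $y(a,b)$ of degree at most $d$ such that, under this bound, every $y_i$ lies between $a_i$ and $b_i$. Let $\Gamma_{n,d}$ be the infimum, over these maps, of the worst-case total error

$$\sum_{i=1}^n\big(y_i-\min(a_i,b_i)\big).$$

Only a few differences can be large, so one might expect to gain by processing the pairs jointly. To first order, there is no gain.

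**Proposition 4.** As $d/n\to\infty$, uniformly in $n$,

$$\Gamma_{n,d}=(2\beta+o(1))\frac nd.$$

*Proof.* Let $U$ be the best approximation of $|t|$ on $[-1,1]$ of degree at most $d$, and let $\eta=e_d(1)$. By Lemma 5 in Appendix D, $0\le U(t)-\eta\le|t|$. Therefore,

$$y_i=\frac{a_i+b_i}2-U\Big(\frac{a_i-b_i}2\Big)+\eta \tag{13}$$

lies between $a_i$ and $b_i$ and exceeds their minimum by at most $2\eta$. Thus, $\Gamma_{n,d}\le2ne_d(1)$, which gives the upper bound.

Conversely, let a map $y$ as above have worst-case total error $G$, where necessarily $G\le2$. Then $V(q)=G/2-\sum_iy_i(q,-q)$ approximates $\|q\|_1$ on $B_1^n$ within $G/2$. For any fixed $w$ and $\theta$, Lemma 2 with $\tau=1$ and $h=n/d$ gives

$$\frac Gh\ge\theta\int|d\sin(t/d)|\,w(t)\,dt-Kh.$$

As $h\to0$, we have $d\to\infty$, and the right-hand side tends to $\theta\int|t|w$. By Lemma 1, the supremum of this limit over $w$ and $\theta$ is at least $2\beta$. ∎

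For $d=2$, we have $U(t)=t^2+1/8$. Then (13) is exactly the first gradient step in the example of [1], with penalty weight $m=1/2$.

## VII. Summary and Outlook

For normalized linear costs on $\ell_p$ balls with $p>2$, we determined the best error of a feasible polynomial solver up to a constant factor. For small errors, this fixes the required depth up to an additive constant. Among even convex polynomial constraints of bounded degree, the dimension can be kept out of the degree exactly when the sets stay within a bounded factor of ellipsoids. In that case, the penalty of [1] suffices.

Several questions remain open. For $1<p<2$, we found the order in $n$ at fixed small error, but not the joint order in $n$ and $\varepsilon$. The matching upper bounds concern linear costs, and an encrypted Hessian may require a higher degree. Finally, the degree in Proposition 3 is far larger than the lower bound of Theorem 2.

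## Appendix

### A. Proof of Lemma 3

Let $T_{2k+1}$ be the Chebyshev polynomial of degree $2k+1$, and define

$$W(z)=\frac{T_{2k+1}(\sqrt z)^2}{(2k+1)^2z}.$$

This is a polynomial of degree $2k$ with $W(0)=1$. All its roots are positive, so $W(-t)\ge1$ for $t\ge0$. The identity $|T_{2k+1}(\sin\psi)|=|\sin((2k+1)\psi)|$ gives

$$0\le W(z)\le1,\qquad zW(z)\le(2k+1)^{-2}\qquad\text{on }[0,1].$$

Set

$$R(z)=\frac{\sin\pi\alpha}\pi\int_0^\infty\frac{t^{\alpha-1}}{z+t}\Big(1-\frac{W(z)}{W(-t)}\Big)dt.$$

Without the factor in parentheses, the right-hand side equals $z^{\alpha-1}$. For $z\in(0,1]$, that factor lies in $[1-W(z),1]$. Hence, the integral converges absolutely and

$$(1-W(z))z^{\alpha-1}\le R(z)\le z^{\alpha-1}.$$

For each $t$, the integrand is a polynomial in $z$ of degree at most $2k-1$. By Lagrange interpolation, so is $R$. Finally,

$$z^\alpha-zR(z)\le z^\alpha W(z)\le(zW(z))^\alpha\le(2k+1)^{-2\alpha}.\qquad∎$$

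### B. Proof of Proposition 2

A circuit of depth $D$ has degree at most $2^D$. By Theorem 1, $\varepsilon\ge c_p\min(1,n^{1/r}2^{-D})$. This gives the lower bound for $\varepsilon<\varepsilon_0(p):=\min(1,c_p)$.

For the upper bound, we replace the expectation in (8) by a finite sum. Let $u$ have the distribution of $\xi/\|\xi\|_p$ under the probability measure reweighted by $\|\xi\|_p/M$. By (7), for $\|q\|_r=1$ the variable $M|u^\top q|$ has mean one and lies in $[0,M]$. In particular, $M\ge1$. Set $\delta=\varepsilon/8$, take

$$N=\big\lceil nM^2\delta^{-2}\ln(3M/\delta)\big\rceil$$

independent copies $u_j$, and define $\Phi(q)=\frac MN\sum_j|u_j^\top q|$.

The unit sphere of $\|\cdot\|_r$ has a $(\delta/M)$-net with at most $(3M/\delta)^n$ points. By Hoeffding's inequality, the probability that $|\Phi-1|>\delta$ at some net point is at most

$$2(3M/\delta)^ne^{-2N\delta^2/M^2}<1.$$

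Since $\Phi$ is homogeneous and $M$-Lipschitz, we can thus fix public vectors $u_j$ such that $|\Phi(y)-\|y\|_r|\le2\delta\|y\|_r$ for all $y$. With $k=\lceil M/\varepsilon\rceil$ in (6), define

$$P(q)=-\frac M{(1+2\delta)N}\sum_{j=1}^Nu_j\,\sigma(u_j^\top q).$$

For $q\in B_r^n$, we have $|y^\top P(q)|\le\Phi(y)/(1+2\delta)\le\|y\|_r$, so $P(q)$ is feasible. Further,

$$-q^\top P(q)\ge\frac{\Phi(q)-M/(2k+1)}{1+2\delta}\ge\|q\|_r-4\delta-\frac M{2k+1}\ge\|q\|_r-\varepsilon.$$

The powers needed for $\sigma$ are computed in depth $\lceil\log_2(4k-1)\rceil$, and the circuit has $O(N(n+k))$ operations. The claim follows from $M\le C_pn^{1/r}$. ∎

### C. Proof of Proposition 3

The function $J$ is convex, and $|2g^k-1|\le1$ on $\mathcal C$. Two applications of (11) give, for $x\in\mathcal C$,

$$y^\top\nabla^2J(x)y\le\big(1+(sk)^2(sk-1)^2\big)\|y\|^2\le L\|y\|_2^2.$$

We have $J(0)=0$ and $J\ge1$ on $\partial\mathcal C$. Suppose that $x_j\in\mathcal C$ and $J(x_j)\le0$. As long as the segment from $x_j$ to $x_{j+1}$ stays in $\mathcal C$, the Hessian bound implies $J\le J(x_j)\le0$ on it. Hence, the segment cannot reach $\partial\mathcal C$. By induction, all iterates are feasible and

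$$J(x_{j+1})\le J(x_j)-\frac1{2L}\|\nabla J(x_j)\|_2^2.$$

Together with convexity, this gives for every $y$

$$J(x_{j+1})-J(y)\le\frac L2\big(\|x_j-y\|_2^2-\|x_{j+1}-y\|_2^2\big).$$

Summing over $j$ and using monotonicity, we obtain $J(x_N)\le J(y)+L\|y\|_2^2/(2N)$.

Let $x^\star$ solve (1), and take $y=(1-\varepsilon/3)x^\star$. Convexity and $f(x^\star)\ge-1$ imply $f(y)\le f(x^\star)+\varepsilon/3$ and $g(y)\le1-\varepsilon/3$. Therefore,

$$f(x_N)\le J(x_N)\le f(x^\star)+\frac\varepsilon3+2e^{-k\varepsilon/3}+\frac{L\rho^2}{2N}\le f(x^\star)+\varepsilon.$$

The first iterate has degree one, and each further step multiplies the degree by at most $sk$. ∎

### D. Auxiliary lemma

The following property of the best approximation of $|t|$ comes from a classical alternation argument.

**Lemma 5.** For $d\ge2$, the best approximation $U$ of $|t|$ of degree at most $d$ satisfies $0\le U(t)-e_d(1)\le|t|$ on $[-1,1]$.

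*Proof.* Let $\eta=e_d(1)$ and $j=\lfloor d/2\rfloor$. The upper bound holds by the definition of $\eta$. By uniqueness, $U(t)=u(t^2)$, where $u$ is the best approximation of $\sqrt z$ on $[0,1]$ of degree at most $j$.

The error $\Delta(z)=\sqrt z-u(z)$ alternates between $\pm\eta$ at $j+2$ points. Since $\Delta^{(j+1)}$ has no zero in $(0,1)$, the derivative $\Delta'$ has at most $j$ zeros there. The alternation points are thus $0<z_1<\dots<z_j<1$, including both endpoints. From $\Delta'(0+)=+\infty$, we get $\Delta(0)=-\eta$ and $\Delta(z_1)=\eta$.

The polynomial $u'$ interpolates $1/(2\sqrt z)$ at $z_1,\dots,z_j$. The divided differences of order $i$ of this function have sign $(-1)^i$. Hence, every term in the Newton form of $u'$ is nonnegative for $z\le z_1$. It follows that $u\ge u(0)=\eta$ on $[0,z_1]$ and that $\sqrt{z_1}=u(z_1)+\eta\ge2\eta$. For $z\ge z_1$, we conclude $u(z)\ge\sqrt z-\eta\ge\eta$. ∎
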